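# Wardrop equilibria: the sharp regularity of directions in continuous limits of networks with fast roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatchi studied continuous limits of Wardrop problems on dense networks in $\mathbb R^d$ when the dual costs have the same growth $p>d$ in all directions and the directions are of class $C^{0,\alpha}$ with $\alpha>d/p$. We allow some directions to be less congested, with growth $P\in(p,\infty]$, and determine the interior regularity that they need. For networks that are consistent with their directions, under Hatchi's decomposition assumption, and with the exponent $d/p$ kept near the boundary, $\Gamma$-convergence holds as soon as
$$\alpha\ \ge\ \alpha_*:=\frac{d-1}{p}\cdot\frac{P-p}{P-1}.$$
For every $0<\alpha<\alpha_*$ we construct two sequences of such networks, with the same limit directions, densities and congestion laws, whose asymptotic equilibrium costs differ by a factor that tends to infinity with the demand. For uncongested roads ($P=\infty$) the threshold is $(d-1)/p$.

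## 1. Introduction

In a Wardrop equilibrium [11], every driver takes a route that is shortest for the travel times created by the whole traffic. Such equilibria minimize a convex functional [3], and Carlier, Jimenez and Santambrogio [4] formulated a continuous version of this variational problem. Baillon and Carlier [1] obtained an anisotropic continuous model as the $\Gamma$-limit of the dual problems on cartesian grids. Hatchi [8] then considered networks whose arcs follow variable directions $v_1(x),\dots,v_N(x)$. He assumes that the dual cost grows like $\xi^p$ in every direction, with $p>d$. He also assumes that $v_k\in C^{0,\alpha}$ with $\alpha>d/p$, a condition that he describes as technical.

We ask how far these two hypotheses can be relaxed. If all directions have the same growth, continuity of the $v_k$ turns out to be enough. The question becomes substantial when some *fast* directions are less sensitive to congestion, so that their dual cost grows like $\xi^P$ with $P>p$. The extreme case $P=\infty$ describes roads whose travel time does not depend on the traffic. We show that the exact Hölder exponent needed inside the domain is $\alpha_*$, endpoint included. Below it, the directions, densities and congestion laws no longer determine the limit.

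The obstruction is a Lavrentiev gap, whose model case is the energy
$$\int |\nabla u|^p+|v(x)\cdot\nabla u|^P,\qquad |v|=1. \tag{1.1}$$
Gaps for energies with two growth exponents go back to Zhikov [12]; see also [5]. For double phase integrands $|\nabla u|^p+a(x)|\nabla u|^P$ with $p>d$, the sharp range is given by the fractal examples of Balci, Diening and Surnachev [2] and the recent approximation theorem of Hästö and Ok [7]. In (1.1) the stronger term rotates instead of switching off, and the threshold is different. The commutator argument of Friedrichs [6], used in [8, Lemma 4.3], requires $\alpha\ge d(1/p-1/P)$. The Hölder exponent $(p-d)/(p-1)$ for $u$, which governs the double phase range, would lead to $\alpha\ge\frac{(d-1)(P-p)}{(p-1)P}$. Both numbers are larger than $\alpha_*$.

Two different mechanisms lead to $\alpha_*$. If the fast roads can be travelled both ways, an oscillation of the travel time at scale $r$ persists along them over a length $r^{1-\alpha}$, which makes it expensive. If they all point into a half-space, we cancel the commutator with a corrector that increases along every fast road. The counterexample adapts the scheme of [2], in which a flow is pinched on a Cantor set, to the anisotropic scaling $r^{1-\alpha}\times r$.

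Section 2 describes the discrete model. Section 3 gives the assumptions and the two theorems. Section 4 proves the convergence result, and Section 5 its optimality. Section 6 treats some variants and shows that the decomposition assumption cannot be dropped from our approximation result.

## 2. The discrete model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Fix $d<p<P\le\infty$, with conjugate exponents $q>Q\ge1$. When $P=\infty$ we read $\alpha_*=(d-1)/p$. Functions of $W^{1,p}$ are identified with their continuous representatives.

**Networks.** A network $\Omega_\varepsilon=(N^\varepsilon,E^\varepsilon)$ is a finite, strongly connected directed graph. Its arcs are pairs $(x,e)$ with $[x,x+e]\subset\Omega$. The parameter $\varepsilon$ tends to $0$, possibly along a sequence. The arcs are divided into classes $E_0^\varepsilon,\dots,E_N^\varepsilon$. For $k\ge1$, class $k$ will follow the direction $v_k$. Class $0$ is a negligible, possibly empty, set of junction arcs. For functions $u$ on nodes and $\xi$ on arcs we write
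$$Du(x,e)=\frac{u(x+e)-u(x)}{|e|},\qquad \|\xi\|_{\varepsilon,p}^p=\sum_{(x,e)\in E^\varepsilon}|e|^d|\xi(x,e)|^p .$$

**Congestion and equilibria.** An arc of class $k$ carrying a mass $m$ is travelled in time $|e|\,g_k(x,m/|e|^{d-1})$, with $g_k$ nondecreasing in its last variable. Let $G_k(x,\cdot)$ be the primitive of $g_k(x,\cdot)$ vanishing at $0$, and let $H_k(x,\cdot)$ be its Legendre transform. Given a plan $\gamma^\varepsilon$, that is, a nonnegative measure on $N^\varepsilon\times N^\varepsilon$, the equilibria minimize $\sum|e|^dG_k(x,m/|e|^{d-1})$ among the flows that realize $\gamma^\varepsilon$. We call this minimum the *equilibrium cost*. By convex duality it equals $-\min_{\xi^\varepsilon\ge0}J^\varepsilon$, where
$$J^\varepsilon(\xi^\varepsilon)=I_0^\varepsilon(\xi^\varepsilon)-\int c^\varepsilon\,d\gamma^\varepsilon,\qquad I_0^\varepsilon(\xi^\varepsilon)=\sum_{k=0}^N\sum_{(x,e)\in E_k^\varepsilon}|e|^dH_k(x,\xi^\varepsilon(x,e)),$$
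and $c^\varepsilon(x,y)$ is the minimum of $\sum|e|\,\xi^\varepsilon$ over the paths from $x$ to $y$.

This is the functional of [8] if $d=2$. If all arcs have length $\varepsilon$, it is that functional in any dimension, once the factor $\varepsilon^{d/2-1}$ is absorbed in the plan.

## 3. The $\Gamma$-convergence result

### 3.1 Assumptions

We are given continuous directions $v_k:\overline\Omega\to\mathbb S^{d-1}$ and continuous densities $c_k>0$ on $\overline\Omega$, for $1\le k\le N$. A possibly empty set $\mathcal F\subset\{1,\dots,N\}$ indexes the fast directions. Put $p_k=P$ for $k\in\mathcal F$ and $p_k=p$ for the other $k\ge0$.

The first assumption is Assumption 4 of [8].

**Assumption 1 (decompositions).** There is $C$ such that, for all $x\in\overline\Omega$, $z\in\mathbb S^{d-1}$ and $\xi\in\mathbb R^N_+$, the minimum of $Z\cdot\xi$ over $\{Z\in\mathbb R_+^N:\sum_kZ_kv_k(x)=z\}$ is attained at some $Z$ with $|Z|\le C$.

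**Assumption 2 (costs).** If $p_k<\infty$, then $H_k$ is nonnegative and continuous on $\overline\Omega\times\mathbb R_+$, convex in $\xi$, vanishes at $\xi=0$, and satisfies
$$C^{-1}\xi^{p_k}-C\le H_k(x,\xi)\le C(\xi^{p_k}+1).$$
If $p_k=\infty$, then $g_k=\tau_k(x)$ with $\tau_k$ positive and continuous on $\overline\Omega$. Thus $H_k(x,\xi)=0$ for $\xi\le\tau_k(x)$, and $H_k=+\infty$ otherwise.

**Assumption 3 (consistent networks).** The maximal arc length tends to $0$, and the following hold.

(a) $\sum_{E_0^\varepsilon}|e|^d\to0$. For $k\ge1$, the measures $\sum_{E_k^\varepsilon}|e|^d\delta_x$ converge weakly-$*$ on $\overline\Omega$ to $c_k\,dx$, and $\max_{E_k^\varepsilon}\big|e/|e|-v_k(x)\big|\to0$.

(b) Suppose that, along a sequence $\varepsilon\to0$, the function $u^\varepsilon$ vanishes at some node and $\|(Du^\varepsilon)_+\|_{\varepsilon,p}$ is bounded. Then there is $u\in W^{1,p}(\Omega)$ such that, along a subsequence, $\max_{N^\varepsilon}|u^\varepsilon-u|\to0$ and
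$$\sum_{E_k^\varepsilon}|e|^d\varphi(x)\,Du^\varepsilon(x,e)\to\int_\Omega c_k\,\varphi\; v_k\cdot\nabla u\qquad\text{for all }k\ge1,\ \varphi\in C(\overline\Omega).$$

Property (b) is what the proof in [8] uses, in its Lemmas 4.2 and 4.4. We assume it in place of the geometric hypotheses of [8], because it is not automatic. On the hexagonal lattice it fails for the function equal to $\varepsilon$ on one sublattice and $0$ on the other. Lemma 5.3 verifies it for a family of sheared grids that includes the cartesian ones.

### 3.2 The limit functional

For $\xi=(\xi_1,\dots,\xi_N)\in L^p_+(\Omega)^N$, let
$$\mathcal S(\xi)=\{u\in W^{1,p}(\Omega):v_k\cdot\nabla u\le\xi_k\text{ a.e. for all }k\},\qquad \bar c_\xi(x,y)=\sup_{u\in\mathcal S(\xi)}\big(u(y)-u(x)\big).$$
Assumption 1 gives $|\nabla u|\le C\sum_k\xi_k$ on $\mathcal S(\xi)$. By Morrey's inequality, $\mathcal S(\xi)$ is relatively compact in $C(\overline\Omega)$ modulo constants, and $\bar c_\xi$ is continuous. Given a finite nonnegative measure $\gamma$ on $\overline\Omega\times\overline\Omega$, set
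$$J(\xi)=I_0(\xi)-\int\bar c_\xi\,d\gamma,\qquad I_0(\xi)=\sum_{k=1}^N\int_\Omega c_k\,H_k(x,\xi_k)\,dx.$$

*Remark.* In [8], $\bar c_\xi$ is the supremum of the limits of the path distances $c_{\xi^n}$, for continuous $\xi^n\to\xi$ in $L^p$. The two definitions agree. On the one hand, $c_{\xi^n}(x,\cdot)\in\mathcal S(\xi^n)$, and this passes to the limit. On the other hand, let $u\in\mathcal S(\xi)$, and take $C^1$ functions $u_n\to u$ in $W^{1,p}$ and nonnegative continuous $\tilde\xi^n\to\xi$ in $L^p$. Then $\xi^n_k=\max(\tilde\xi_k^n,v_k\cdot\nabla u_n)$ tends to $\xi_k$, and $c_{\xi^n}(x,y)\ge u_n(y)-u_n(x)$.

### 3.3 Statements

As in [1, 8], we write $\xi^\varepsilon\to\xi$ if $\|\xi^\varepsilon\|_{\varepsilon,p}$ is bounded and $\sum_{E_k^\varepsilon}|e|^d\xi^\varepsilon(x,e)\delta_x$ converges weakly-$*$ to $c_k\xi_k\,dx$ for each $k\ge1$. $\Gamma$-convergence refers to this convergence.

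**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $\gamma^\varepsilon\to\gamma$ weakly-$*$. Suppose that each $v_k$ with $k\in\mathcal F$ is of class $C^{0,\alpha_*}$ on $\overline\Omega$, and of class $C^{0,d/p}$ in some neighbourhood of $\partial\Omega$. Then $J^\varepsilon$ $\Gamma$-converges to $J$, and $\min J^\varepsilon\to\min J$.*

The growth condition of [8] corresponds to $\mathcal F=\emptyset$, in which case no Hölder condition remains.

**Theorem 3.2.** *Let $0<\alpha<\alpha_*$. There are a ball $\Omega$, points $x_\pm\in\Omega$, and a unit vector field $v\in C^{0,\alpha}(\overline\Omega)$, Lipschitz near $\partial\Omega$, with the following properties.*

*Take $\pm v$ as fast directions and $\pm e_2,\dots,\pm e_d$ as the other directions. Take $H_k=\xi^{p_k}/p_k$, or $\tau_k=1$ when $p_k=\infty$. Then there are two sequences of networks satisfying Assumptions 1–3 with these directions and the same densities. For every integer $M\ge1$, their functionals $J^\varepsilon$ and $\widetilde J^\varepsilon$, for the plans that send the mass $M$ from a node nearest to $x_-$ to a node nearest to $x_+$, satisfy*
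$$\liminf_{\varepsilon\to0}\,(-\min J^\varepsilon)\ge cM^q,\qquad \limsup_{\varepsilon\to0}\,(-\min\widetilde J^\varepsilon)\le CM^Q.$$
*Here $c,C>0$ do not depend on $M$. Moreover $-\min J\ge cM^q$ for $\gamma=M\delta_{(x_-,x_+)}$.*

Recall that $Q<q$. The functionals are equicoercive (Subsection 4.1). So for large $M$ the sequence $\widetilde J^\varepsilon$ does not $\Gamma$-converge to $J$, and no functional is the $\Gamma$-limit of both sequences.

## 4. Proof of Theorem 3.1

### 4.1 The $\Gamma$-liminf inequality

This part follows [1, 8] and uses no Hölder condition. Let $\xi^\varepsilon\to\xi$. For continuous $m_k\ge0$, the inequality $H_k(x,\xi)\ge m_k\xi-G_k(x,m_k)$ gives
$$\liminf I_0^\varepsilon(\xi^\varepsilon)\ge\sum_k\int c_k\big(m_k\xi_k-G_k(x,m_k)\big).$$
The supremum of the right-hand side over the $m_k$ is $I_0(\xi)$.

Take nodes $x^\varepsilon\to x$ and $y^\varepsilon\to y$. The function $u^\varepsilon=c^\varepsilon(x^\varepsilon,\cdot)$ satisfies $Du^\varepsilon\le\xi^\varepsilon$. By Assumption 3(b), it has subsequential uniform limits, and they belong to $\mathcal S(\xi)$. Hence $\limsup c^\varepsilon(x^\varepsilon,y^\varepsilon)\le\bar c_\xi(x,y)$. By compactness, $c^\varepsilon\le\bar c_\xi+o(1)$ uniformly on pairs of nodes. Therefore $\liminf J^\varepsilon(\xi^\varepsilon)\ge J(\xi)$.

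Assumption 3(b) and homogeneity also give $\max c^\varepsilon\le C\|\xi^\varepsilon\|_{\varepsilon,p}$ for all $\xi^\varepsilon$ and all small $\varepsilon$. Consequently
$$J^\varepsilon(\xi^\varepsilon)\ge C^{-1}\|\xi^\varepsilon\|^p_{\varepsilon,p}-C.$$
Families that are bounded for $\|\cdot\|_{\varepsilon,p}$ have convergent subsequences. So the convergence of the minima will follow from $\Gamma$-convergence.

### 4.2 The $\Gamma$-limsup inequality

The main step is the following approximation result.

**Proposition 4.1.** *Let the directions be as in Theorem 3.1. For $k\in\mathcal F$, let $\zeta_k\ge0$ belong to $L^P(\Omega)$, and to $C(\overline\Omega)$ if $P=\infty$. Let $u\in W^{1,p}(\Omega)$ satisfy $v_k\cdot\nabla u\le\zeta_k$ a.e. for $k\in\mathcal F$. Then there are $u_n\in C^1(\overline\Omega)$ such that*
$$u_n\to u\ \text{ in }W^{1,p},\qquad \|(v_k\cdot\nabla u_n-\zeta_k)_+\|_{L^P}\to0\quad\text{for }k\in\mathcal F.$$

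We first deduce the $\Gamma$-limsup inequality. Let $I_0(\xi)<\infty$ and $\delta>0$. By compactness, there are $u^1,\dots,u^m\in\mathcal S(\xi)$ with
$$\bar c_\xi(x,y)\le\max_i\big(u^i(y)-u^i(x)\big)+\delta\qquad\text{for all }x,y.$$
Apply the proposition to each $u^i$, with $\zeta_k=\xi_k$ if $P<\infty$ and $\zeta_k=\tau_k$ if $P=\infty$. Choose continuous $\tilde\xi^n_k\ge0$ converging to $\xi_k$ in $L^{p_k}$. When $p_k=\infty$, require instead convergence in $L^p$ and $\tilde\xi_k^n\le\tau_k$. Put
$$\xi^n_k=\max\big(\tilde\xi^n_k,\ \max_iv_k\cdot\nabla u^i_n\big)+\tfrac1n .$$
Then $\xi_k^n\to\xi_k$ in $L^{p_k}$ if $p_k<\infty$. If $p_k=\infty$, the convergence holds in $L^p$, and $\xi_k^n\le\tau_k+o(1)$ uniformly. In that case we multiply $\xi^n$ and the $u_n^i$ by a common factor tending to $1$, so that $\xi_k^n\le\tau_k$. In all cases $I_0(\xi^n)\to I_0(\xi)$.

Fix $n$. Define $\xi^\varepsilon(x,e)=\xi_k^n(x)$ on $E_k^\varepsilon$ for $k\geq 1$, and $\xi^\varepsilon=\max_i\|\nabla u^i_n\|_\infty$ on $E^\varepsilon_0$. By Assumption 3(a), we have $\xi^\varepsilon\to\xi^n$ and $I_0^\varepsilon(\xi^\varepsilon)\to I_0(\xi^n)$, and $Du^i_n\le\xi^\varepsilon$ for small $\varepsilon$. The last inequality gives $c^\varepsilon(x,y)\ge\max_i(u^i_n(y)-u_n^i(x))$. Hence
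$$\limsup_{n\to\infty}\ \limsup_{\varepsilon\to0}J^\varepsilon(\xi^\varepsilon)\le J(\xi)+\delta\,\gamma(\overline\Omega\times\overline\Omega).$$
Since $\limsup_\varepsilon\|\xi^\varepsilon\|_{\varepsilon,p}\le C\|\xi^n\|_p$, a diagonal argument gives a recovery sequence. It remains to prove the proposition.

### 4.3 Reductions

In the rest of this section we write
$$a=\alpha_*,\qquad \kappa=1-\frac{(d-1)Q}{p}\in(0,1).$$
Direct computation gives
$$a=(1-\kappa)\Big(1-\frac pP\Big),\qquad (1-\kappa)(p-1)=d-1-a, \tag{4.1}$$
$$1-\frac{d-a}p=\frac\kappa q,\qquad 1-a-\frac{d-a}P=\frac\kappa Q. \tag{4.2}$$
We denote the mean of $f$ on $B(x,r)$ by $\langle f\rangle_{x,r}$.

**Localization.** It suffices to approximate $u$ near each point of $\overline\Omega$. Indeed, suppose that $u_n=\sum_j\phi_ju_{j,n}$ for a smooth partition of unity $(\phi_j)$. Then
$$\nabla u_n=\sum_j\phi_j\nabla u_{j,n}+\sum_j(u_{j,n}-u)\nabla\phi_j,$$
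and the last sum tends to $0$ uniformly.

For a mollifier $\eta_r$ supported in $B(0,r)$ and for $k\in\mathcal F$, write $u_r=\eta_r*u$ and
$$\mathcal R^k_r(x)=\int\eta_r(x-y)\big(v_k(x)-v_k(y)\big)\cdot\nabla u(y)\,dy.$$
Then
$$v_k\cdot\nabla u_r\le\eta_r*\zeta_k+\mathcal R^k_r. \tag{4.3}$$
Near a boundary point, choose the support of $\eta$ in a cone, so that only values in $\Omega$ are used. The $C^{0,d/p}$ bound gives $|\mathcal R_r^k(x)|\le C\|\nabla u\|_{L^p(\Omega\cap B(x,r))}$, which tends to $0$ uniformly. So $u_r$ is the required approximation there.

**An alternative.** Let $x_0\in\Omega$. On a small ball $B\Subset\Omega$ centred at $x_0$, one of the following holds.

* *One-way case.* There are a unit vector $\mathbf n$ and $c_0>0$ with $v_k\cdot\mathbf n\ge c_0$ on $B$ for all $k\in\mathcal F$.
* *Two-way case.* One of the fast directions, which we call $v$, satisfies $v\cdot\nabla u\in L^P(B)$.

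The first case holds if $0\notin\operatorname{Conv}\{v_k(x_0):k\in\mathcal F\}$. Otherwise $\sum_{k\in I}\lambda_kv_k(x_0)=0$ for some nonempty $I\subset\mathcal F$ and $\lambda_k>0$, and we argue as in [8, Lemma 5.1]. For $x$ near $x_0$, the vector $z=\sum_I\lambda_kv_k(x)$ is small. Assumption 1, with $\xi$ the indicator of the complement of $I$, gives $z=\sum_IZ_kv_k(x)$ with $|Z|\le C|z|$. Thus $\sum_I(\lambda_k-Z_k)v_k(x)=0$, with coefficients in $[\lambda_k/2,\lambda_k]$. It follows that $|v_k\cdot\nabla u|\le C\sum_{j\in I}\zeta_j$ near $x_0$ for $k\in I$.

We shall approximate $u$ on the concentric ball $B'$ of half the radius.

**Removing values of $u$.** Let $F(u)=|\nabla u|^p+|v\cdot\nabla u|^P$ in the two-way case with $P<\infty$, and $F(u)=|\nabla u|^p$ otherwise. We may assume that
$$\int_{B\cap\{u\in I\}}F(u)\le C|I|\qquad\text{for every interval }I. \tag{4.4}$$
To see this, recall that $\nabla u=0$ a.e. on the preimage of a null set. The image of $F(u)\mathbf 1_B\,dx$ under $u$ therefore has a density $\phi$. Let $\psi_n(s)=\int_0^s\mathbf 1_{\{\phi\le n\}}$. Then
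$$\nabla\psi_n(u)=\mathbf 1_{\{\phi(u)\le n\}}\nabla u.$$
So $\psi_n(u)\to u$ in $W^{1,p}(B)$, and $\psi_n(u)$ satisfies the same differential inequalities as $u$, because $\zeta_k\ge0$. It also satisfies (4.4) with $C=n$. It is enough to approximate each $\psi_n(u)$.

From now on, constants may depend on $u$, and $f=|\nabla u|\mathbf 1_B$. On $B'$, for small $r$,
$$|\mathcal R_r^k(x)|\le Cr^a\langle f\rangle_{x,r}. \tag{4.5}$$

### 4.4 The one-way case

Let $z,z'\in B$ and $h=|u(z)-u(z')|$. Apply Morrey's inequality to the truncation of $u$ between these two values. By (4.4), $h\le C|z-z'|^{1-d/p}h^{1/p}$. Thus $u\in C^{0,\kappa_0}(B)$ with $\kappa_0=(p-d)/(p-1)$. This is the exponent behind the double phase range of [2, 7], and we claim no novelty for it. Using (4.4) again,
$$\int_{B(x,R)}f^p\le CR^{\kappa_0}\qquad\text{for all }x,R. \tag{4.6}$$

Define
$$\Theta(z)=\vartheta\Big(\frac{z\cdot\mathbf n}{[z]}\Big),\qquad [z]=\big(16c_0^{-2}+|z|^2\big)^{1/2}.$$
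Here $\vartheta$ is smooth and nondecreasing, and $\vartheta'$ is supported in $[-c_0/2,c_0/2]$ and large on $[-c_0/4,c_0/4]$. Let $w$ be a unit vector with $w\cdot\mathbf n\ge c_0$. Wherever $|z\cdot\mathbf n|/[z]\le c_0/2$, the derivative of $z\cdot\mathbf n/[z]$ along $w$ is at least $c_0/(2[z])$. So $\Theta$ is bounded and
$$w\cdot\nabla\Theta\ge\mathbf 1_{B(0,1)},\qquad|\nabla\Theta(z)|\le\frac{C}{1+|z|}.$$

Fix $\delta>0$ and let $T=\delta r^{\kappa-1}$. Our corrector is
$$h_r(x)=C_1r^{a+1-d}\int_{\{f>T\}}\Theta\Big(\frac{x-y}r\Big)f(y)\,dy.$$
For $C_1$ large, $v_k\cdot\nabla h_r$ dominates the contribution of $\{f>T\}$ to (4.5). Hence
$$v_k\cdot\nabla(u_r-h_r)\le\eta_r*\zeta_k+Cr^a\langle f\mathbf 1_{\{f\le T\}}\rangle_{x,r}\qquad\text{on }B'.$$
By (4.1), the $L^P$ norm of the last term is at most $Cr^aT^{1-p/P}=C\delta^{1-p/P}$. Since $\delta$ is arbitrary, it remains to show that, for fixed $\delta$, $h_r\to0$ in $W^{1,p}(B')$ along some sequence $r\to0$.

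Let $\nu_T=T^{p-1}f\mathbf 1_{\{f>T\}}dx$. Then $\nu_T\le f^pdx$, and the mass $|\nu_T|$ tends to $0$. By (4.1), $r^{a+1-d}=(T/\delta)^{p-1}$. With constants now depending on $\delta$, we get $\|h_r\|_\infty\le C|\nu_T|$ and
$$|\nabla h_r|\le C\sum_R\Gamma_R,\qquad \Gamma_R(x)=\frac{\nu_T(B(x,R))}{R},$$
where $R$ runs over the numbers $2^jr\le2\operatorname{diam}B$ with $j\ge0$. We have $\int\Gamma_R=CR^{d-1}|\nu_T|$, and $\Gamma_R\le CR^{\kappa_0-1}$ by (4.6). Since $(1-\kappa_0)(p-1)=d-1$, a summation of the kind used for Wolff's inequality [10] gives
$$\int\Big(\sum_R\Gamma_R\Big)^p\le p\sum_R\int\Gamma_R\Big(\sum_{R'\ge R}\Gamma_{R'}\Big)^{p-1}\le C\sum_R|\nu_T|\le C|\nu_T|\log T.$$
By Fubini's theorem,
$$\int_1^\infty|\nu_T|\,\frac{dT}T\le\frac1{p-1}\int f^p<\infty.$$
Therefore $\liminf_{T\to\infty}|\nu_T|\log T=0$, which settles the one-way case.

### 4.5 The two-way case

After a rotation, and having chosen $B$ small, we have $v\cdot e_1\ge1/2$ on $B$. Write
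$$\omega_\rho w(z)=\big\langle\,|w-\langle w\rangle_{z,\rho}|\,\big\rangle_{z,\rho}$$
for the mean oscillation of $w$. Let $T_\rho(z)$ be the union of the balls $B(\sigma(t),\rho)$, over $0\le t\le\rho^{1-a}$ and over all integral curves $\sigma$ of $v$ with $\sigma(0)=z$. Such curves exist by Peano's theorem.

**Lemma 4.2.** *Let $w\in W^{1,p}(B)$. For $z$ in a compact subset of $B$, $\rho$ small and $0<L\le\rho^{1-a}$,*
$$\omega_\rho w(z)\le C\rho\,(L\rho^{d-1})^{-1/p}\|\nabla w\|_{L^p(T_\rho(z))}+CL\,(L\rho^{d-1})^{-1/P}\|v\cdot\nabla w\|_{L^P(B)}.$$

*Proof.* Translate the ball along an integral curve $\sigma$ from $z$. On $B(\sigma(s),\rho)$ we have $|\dot\sigma(s)-v|\le C\rho^a\le C\rho/L$. So for $t\le L$,
$$\omega_\rho w(z)\le\omega_\rho w(\sigma(t))+C\int_0^L\Big\langle\frac\rho L|\nabla w|+|v\cdot\nabla w|\Big\rangle_{\sigma(s),\rho}ds.$$
Poincaré's inequality gives $\omega_\rho w(\sigma(t))\le C\rho\langle|\nabla w|\rangle_{\sigma(t),\rho}$. After averaging over $t\in(0,L)$, this term is bounded by a constant times the integral above. Each point lies in $B(\sigma(s),\rho)$ for a set of times of measure at most $4\rho$, and Hölder's inequality concludes. ∎

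Take $L=\rho^{1-a}$ and use (4.2):
$$\omega_\rho w\le C\rho^{\kappa/q}\|\nabla w\|_p+C\rho^{\kappa/Q}\|v\cdot\nabla w\|_P.$$
Summing over dyadic scales gives the same bound for $|w(z)-w(z')|$, with $\rho=|z-z'|$. Let $w$ be the truncation of $u$ between $u(z)$ and $u(z')$, and let $h=|u(z)-u(z')|$. By (4.4),
$$h\le C\rho^{\kappa/q}h^{1/p}+C\rho^{\kappa/Q}h^{1/P}.$$
Hence $h\le C\rho^\kappa$, that is,
$$u\in C^{0,\kappa}_{\rm loc}(B). \tag{4.7}$$
To use this bound we need a standard dyadic refinement of (4.5). Choose $\eta=\chi*\chi$, with $\chi$ a smooth even probability density supported in $B(0,1/2)$.

**Lemma 4.3.** *For $x\in B'$ and $r$ small, with $\rho$ running over $r,r/2,r/4,\dots$,*
$$|\mathcal R^k_r(x)|\le C\sum_\rho\rho^{a-1}\langle\omega_\rho u\rangle_{x,2r}.$$

*Proof.* The field $\Psi(y)=\eta_r(x-y)(v_k(x)-v_k(y))$ satisfies $|\Psi|\le Cr^{a-d}$ and $[\Psi]_{C^{0,a}}\le Cr^{-d}$. In $\mathcal R_r^k(x)=\int\Psi\cdot\nabla u$, substitute
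$$u=u_r+\sum_\rho(\chi_{\rho/2}+\chi_\rho)*(\chi_{\rho/2}-\chi_\rho)*u.$$
For the first term, use $|\nabla u_r|\le Cr^{-1}\omega_ru$. In the others, move the first convolution and the derivative onto $\Psi$. The function $\operatorname{div}\big(\Psi*(\chi_{\rho/2}+\chi_\rho)\big)$ is supported in $B(x,2r)$ and bounded by $C\rho^{a-1}r^{-d}$. Finally, $|(\chi_{\rho/2}-\chi_\rho)*u|\le C\omega_\rho u$. ∎

**Conclusion for $P<\infty$.** Let $f^*\in L^p$ be the Hardy–Littlewood maximal function of $f$. By Poincaré's inequality and (4.7),
$$\langle\omega_\rho u\rangle_{x,2r}\le C\min\big(\rho f^*(x),\rho^\kappa\big).$$
Here $0<a<1-\kappa$. As in Hedberg's argument [9], split the sum in Lemma 4.3 where the two bounds agree. By (4.1),
$$|\mathcal R_r^k|\le C(f^*)^{1-a/(1-\kappa)}=C(f^*)^{p/P}.$$
Also $\mathcal R^k_r\to0$ a.e. by (4.5). Dominated convergence gives $\mathcal R_r^k\to0$ in $L^P(B')$, and (4.3) shows that $u_r$ is the required approximation.

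**Conclusion for $P=\infty$.** Now $a=(d-1)/p$ and $\kappa=1-a$, so (4.7) alone does not make the sum converge. We use the fact that the sets $T_\rho(z)$ overlap little.

Integral curves of $v$ are uniformly Lipschitz graphs $y(x_1)$. Any two of them satisfy $|y'-\tilde y'|\le C|y-\tilde y|^a$, so $|y-\tilde y|^{\kappa}$ is $C$-Lipschitz. Therefore, if $z_1=\tilde z_1$ and $T_\rho(z)$ meets $T_\rho(\tilde z)$, then $|z-\tilde z|\le C\rho$. By Fubini's theorem, a given point belongs to $T_\rho(z)$ for a proportion at most $C(\rho/r)^{d-1}$ of the points $z\in B(x,2r)$.

For $x\in B'$, let $I_x$ be the interval of centre $u(x)$ and radius $C_2r^\kappa$. By (4.7), we can fix $C_2$ so that $I_x$ contains $u(B(x,3r))$. Set
$$\mathcal E(x)=r^{-\kappa}\int_{B(x,4r^\kappa)\cap\{u\in I_x\}}|\nabla u|^p.$$
Apply Lemma 4.2 to the truncation of $u$ to $I_x$, with $L=\ell\rho^\kappa$ and $0<\ell\le1$. Averaging over $z\in B(x,2r)$ and using the overlap bound, we get
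$$\rho^{a-1}\langle\omega_\rho u\rangle_{x,2r}\le C\big((X/\ell)^{1/p}+\ell\big),\qquad X=(\rho/r)^{d-1-\kappa}\,\mathcal E(x).$$
If $\mathcal E(x)\le1$, optimizing in $\ell$ bounds this by $CX^{1/(p+1)}$. Since $d-1-\kappa>0$, Lemma 4.3 then gives
$$|\mathcal R_r^k(x)|\le C\,\mathcal E(x)^{1/(p+1)}.$$

Fix $\delta>0$, and let $Z_r=\{x\in B':\max_k|\mathcal R^k_r(x)|>\delta\}$. We have shown that $\mathcal E\ge c(\delta)>0$ on $Z_r$. Choose a maximal family $x^1,\dots,x^n\in Z_r$ for which the intervals $I_{x^i}$ are disjoint. Then
$$c(\delta)\,nr^\kappa\le\int_{\bigcup_iB(x^i,4r^\kappa)}|\nabla u|^p.$$
Since $u$ is bounded, $n\le Cr^{-\kappa}$. The domain of integration thus has measure at most $Cr^{\kappa(d-1)}$, and it follows that $nr^\kappa\to0$.

By maximality, $u_r(Z_r)$ lies in the union of the tripled intervals $3I_{x^i}$. Choose $\psi_r\in C^1(\mathbb R)$ with $\psi_r(0)=0$ and $0\le\psi_r'\le1$, such that $\psi'_r=0$ on this union and $\psi_r'=1$ outside $\bigcup_i4I_{x^i}$. Then $\psi_r(u_r)\to u$ uniformly and $|\nabla\psi_r(u_r)|\le|\nabla u_r|$. By uniform convexity, the convergence is strong in $W^{1,p}(B')$. Finally, (4.3) gives
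$$v_k\cdot\nabla\psi_r(u_r)\le\eta_r*\zeta_k+\delta\qquad\text{everywhere on }B'.$$
As $\delta$ is arbitrary, this proves Proposition 4.1, and with it Theorem 3.1. ∎

## 5. Optimality of the exponent

Fix $0<\alpha<\alpha_*$. This inequality is exactly what allows us to choose $\theta\in(0,1)$ with
$$\frac{d-1}{P-1}<(1-\alpha)(1-\theta)<\frac{d-1-\alpha p}{p-1}. \tag{5.1}$$
The right inequality will give a travel time function of finite energy. The left one will give a flow of finite cost.

### 5.1 A transported Cantor function

Let $\lambda=2^{-1/\theta}<1/2$ and $S=2/(1-2\lambda)$.

**Lemma 5.1.** *There are a compact null set $K\subset[0,S]$ containing $0$ and $S$, and locally Lipschitz functions $U(s,t)$ and $w(s,t)$ on $\mathbb R\times(0,\infty)$, with the following properties.*

1. *The components of $[0,S]\setminus K$ have lengths $2\lambda^n/(1-\lambda)$, $n\ge0$, with at most $2^n$ components for each $n$. For bounded $t$, $|\{\operatorname{dist}(\cdot,K)\le t\}|\le Ct^{1-\theta}$.*
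2. *$U=0$ for $s\le0$ and $U=1$ for $s\ge S$. For bounded $t$, $\ 0\le\partial_sU\le Ct^{\theta-1}\mathbf 1_{\{\operatorname{dist}(s,K)\le Ct\}}$.*
3. *$\partial_tU+w\,\partial_sU=0$ a.e., with $|w|\le C$ and $|\nabla w|\le C/t$.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\lambda]$ and to $1$ on $[1,\infty)$. With $\{\cdot\}$ denoting the fractional part, set
$$X(t,c)=\sum_{n\ge0}\lambda^n\Big(2\lfloor2^nc\rfloor+\chi(t/\lambda^n)\,\{2^nc\}\Big),\qquad t\ge0,\ c\in[0,1].$$
Each term is nondecreasing in $c$. Moreover $X(t,0)=0$ and $X(t,1)=S$.

Let $K$ be the closure of the range of $X(0,\cdot)$. This is a pure jump function, with a jump $2\lambda^n/(1-\lambda)$ at each dyadic number of generation $n$. Its oscillation on each interval $[j2^{-n},(j+1)2^{-n})$ is at most $C\lambda^n$. This proves 1.

For $\lambda^{m+1}\le t\le\lambda^m$ we have $\partial_tX=\chi'(t/\lambda^m)\{2^mc\}$. For $c<c'$, the terms $m$ and $m+1$ give
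$$X(t,c')-X(t,c)\ge\lambda^m\big(\lfloor2^mc'\rfloor-\lfloor2^mc\rfloor\big)+(2\lambda)^{m+1}(c'-c). \tag{5.2}$$
For $t\ge1$, $X$ does not depend on $t$. Therefore
$$|\partial_tX|\le C,\qquad|\partial_t^2X|\le\frac Ct,\qquad|\partial_tX(t,c')-\partial_tX(t,c)|\le\frac Ct\,|X(t,c')-X(t,c)|.$$
Define $w(X(t,c),t)=\partial_tX(t,c)$ on the union of the disjoint graphs $s=X(t,c)$, $t>0$. This function is bounded, and Lipschitz for the hyperbolic metric $(ds^2+dt^2)/t^2$. Extend it to the half-plane with the same bounds.

Put $U(s,t)=|\{c\in[0,1]:X(t,c)\le s\}|$. Then 2 follows from (5.2) and $|X(t,c)-X(0,c)|\le Ct$. The bound on $\partial_tX$ shows that $U$ is locally Lipschitz, with $|\partial_tU|\le C\partial_sU$. A point of differentiability where $\partial_sU>0$ lies on one of the graphs, and $U$ is constant along that graph. This gives 3. ∎

### 5.2 Two approximations of one direction field

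Write $x=(x_1,y)$ with $y=(x_2,\dots,x_d)$. Let $\Omega=B(0,S+1)$, $x_-=0$ and $x_+=Se_1$. To a continuous field $b:\mathbb R^d\to\mathbb R^{d-1}$ we associate the following data:

* the fast directions $\pm v_b$, where $v_b=(1,b)/\sqrt{1+|b|^2}$, with density $(1+|b|^2)^{d/2}$;
* the directions $\pm e_2,\dots,\pm e_d$, with density $1$.

Assumption 1 holds, since the positive and negative parts of the coordinates in the basis $(v_b,e_2,\dots,e_d)$ give a minimal decomposition. With the costs of Theorem 3.2 and $\gamma=M\delta_{(x_-,x_+)}$, the value $-\min J$ is
$$\mathcal W(b,M)=\sup_{u\in W^{1,p}(\Omega)}\Big\{M\big(u(x_+)-u(x_-)\big)-\sum_k\int_\Omega c_kH_k\big((v_k\cdot\nabla u)_+\big)\Big\}. \tag{5.3}$$

**Lemma 5.2.** *There is a compactly supported $b\in C^{0,\alpha}$, Lipschitz near $\partial\Omega$, and there are Lipschitz fields $b^\eta$ and $\tilde b^\eta$ converging uniformly to $b$ as $\eta\to0$, such that for all $M>0$*
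$$\mathcal W(b,M)\ge cM^q,\qquad\mathcal W(b^\eta,M)\ge cM^q,\qquad\limsup_{\eta\to0}\mathcal W(\tilde b^\eta,M)\le CM^Q.$$

*Proof.* All estimates are made on a fixed large ball.

**Step 1: a function that is constant along the roads.** For $0\le\eta\le1$, put
$$\varrho=(|y|^2+\eta^2)^{1/2},\qquad t=\varrho^{1-\alpha},\qquad\phi=(1+\|w\|_\infty)\,x_2\,\varrho^{-\alpha},\qquad u^\eta=U(x_1-\phi,t).$$
Since $|\phi|\le Ct$, we have $\nabla u^\eta=0$ where $\operatorname{dist}(x_1,K)>C_3t$, for a large constant $C_3$. By Lemma 5.1 and the right inequality in (5.1),
$$\int_\Omega|\nabla u^\eta|^p\le C\int_{|y|\le S+1}\varrho^{-(1-\alpha)(1-\theta)(p-1)-\alpha p}\,dy\le C, \tag{5.4}$$
uniformly in $\eta>0$. Also $u^\eta(x_-)=0$ and $u^\eta(x_+)=1$.

The transport equation gives $\partial_2u^\eta=-A\,\partial_1u^\eta$, where
$$A=\partial_2\phi+w(x_1-\phi,t)\,\partial_2t.$$
We have $\partial_2(x_2\varrho^{-\alpha})\ge(1-\alpha)\varrho^{-\alpha}\ge|\partial_2t|$. Hence
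$$(1-\alpha)\varrho^{-\alpha}\le A\le C\varrho^{-\alpha},\qquad|\nabla A|\le C\varrho^{-1-\alpha}.$$
So the field $b_0=(1/A,0,\dots,0)$ satisfies $(1,b_0)\cdot\nabla u^\eta=0$ and
$$|b_0|\le C\varrho^\alpha,\qquad|\nabla b_0|\le C\varrho^{\alpha-1}. \tag{5.5}$$

**Step 2: channels over the gaps of $K$.** On each component $(s,s')$ of $[0,S]\setminus K$, let $\delta(x_1)=(x_1-s)(s'-x_1)/(s'-s)$. Put $\delta=0$ elsewhere. On these components,
$$\tfrac12\operatorname{dist}(\cdot,K)\le\delta\le\operatorname{dist}(\cdot,K),\qquad|\delta'|\le1,\qquad|\delta''|\le1/\delta.$$
Let $\beta=\beta_0(C_3t/\delta)$, where $\beta_0$ is a smooth cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. We set $\beta=0$ where $\delta=0$. Define
$$b^\eta=(1-\beta)\,b_0+\beta\,\frac{\delta'}{(1-\alpha)\delta}\,y.$$
On the support of $\beta$ we have $\delta>C_3\varrho^{1-\alpha}$. There, $\nabla u^\eta=0$ and $|\nabla\beta|\le C/\varrho$, and the field $y\,\delta'/\delta$ obeys the bounds (5.5). Thus $b^\eta$ obeys these bounds too, and $v_{b^\eta}\cdot\nabla u^\eta=0$.

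All the $u^\eta$ are constant on fixed neighbourhoods of the two points $\pm(S+1)e_1$. Multiply $b^\eta$ by a fixed, compactly supported smooth function that vanishes near these two points and equals $1$ on $\overline\Omega$ outside those neighbourhoods, which we take small. The properties above are preserved in $\Omega$.

For $\eta>0$, the field $b^\eta$ is Lipschitz. Let $b$ be the field obtained for $\eta=0$, extended by $0$ on the axis $y=0$. By (5.5), $b$ is of class $C^{0,\alpha}$, and it is Lipschitz near $\partial\Omega$. The convergence $b^\eta\to b$ is uniform: this follows from (5.5) near the axis, and from the formulas away from it.

Testing (5.3) with multiples of $u^\eta$ and using (5.4), we get
$$\mathcal W(b^\eta,M)\ge\sup_{s\ge0}\,(Ms-Cs^p)=cM^q.$$
A weak limit $u$ of the $u^\eta$ in $W^{1,p}$ satisfies
$$v_b\cdot\nabla u=0\ \text{ a.e.},\qquad u(x_+)-u(x_-)=1. \tag{5.6}$$
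This gives the same lower bound for $\mathcal W(b,M)$.

**Step 3: opening the channels.** Let $R=(\delta/2C_3)^{1/(1-\alpha)}$. This function of $x_1$ is $C^1$, with $R=R'=0$ on $K$. Having taken $C_3$ large, we have $R\le1/4$. Where $R>0$ and $|y|\le R$, we have $b=yR'/R$.

For small $\eta$, consider the tube $\mathcal T_\eta=\{0\le x_1\le S,\ |y|\le R+\eta\}$. On it, the continuous field
$$\hat b=\frac{R'\,y}{R+\eta}=b\Big(x_1,\frac{R\,y}{R+\eta}\Big)$$
differs from $b$ by at most $C\eta^\alpha$. By Tietze's theorem and mollification, there are Lipschitz fields $\tilde b^\eta\to b$ that are as close to $\hat b$ on $\mathcal T_\eta$ as we wish.

Let $m_\eta$ be the indicator of $\mathcal T_\eta$ divided by the $(d-1)$-volume of its cross-section. Integrate $\nabla u$ along the curves $x_1\mapsto(x_1,(R+\eta)z)$, and average over $|z|\le1$. This shows that $\int m_\eta\,(1,\hat b)\cdot\nabla u$ is the difference of the means of $u$ on the two end discs, which have radius $\eta$. Put $\mu=(d-1)(Q-1)/(1-\alpha)$. The left inequality in (5.1) says that $\mu<1-\theta$. Hence
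$$\int m_\eta^Q\le C\int_0^S\delta^{-\mu}\,dx_1\le C\sum_n2^n\lambda^{n(1-\mu)}<\infty,$$
uniformly in $\eta$.

Choose $\tilde b^\eta$ so that $\|m_\eta(\tilde b^\eta-\hat b)\|_q\to0$. Using Morrey's inequality at the two ends, we obtain, uniformly in $u\in W^{1,p}(\Omega)$,
$$u(x_+)-u(x_-)\le C\|v_{\tilde b^\eta}\cdot\nabla u\|_P+o(1)\,\|\nabla u\|_p. \tag{5.7}$$
In (5.3), only functions for which the expression is nonnegative matter. By coercivity they satisfy $\|\nabla u\|_p\le C(M)$. For $P<\infty$, (5.7) therefore gives
$$\limsup_{\eta\to0}\mathcal W(\tilde b^\eta,M)\le\sup_{s\ge0}\,(CMs-s^P/P)=CM^Q.$$
For $P=\infty$, we have $\|v_{\tilde b^\eta}\cdot\nabla u\|_\infty\le1$, and the bound is $CM$. ∎

### 5.3 The networks

Let $b$ be bounded and Lipschitz, and let $L=\lfloor\varepsilon^{-1/2}\rfloor$. On each slab $jL\varepsilon\le x_1\le((j+1)L-1)\varepsilon$, $j\in\mathbb Z$, define the shear
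$$\Phi(x_1,y)=\big(x_1,\ y+(x_1-jL\varepsilon)\,b(jL\varepsilon,y)\big).$$
The nodes are the points of $\Phi(\varepsilon\mathbb Z^d)$. We join the images of neighbouring lattice points of the same slab, and we assign each such arc to the class of its lattice direction. We also join each node on the last face of a slab to a nearest node on the first face of the next slab, by an arc of class $0$. Every arc comes with its reverse.

Let $\Omega'=(1-\sqrt\varepsilon)\Omega$. The network $\Omega_\varepsilon(b)$ consists of the nodes within graph distance $C_4$ of a node in $\Omega'$, together with the arcs between them. Here $C_4$ is a large constant depending only on $d$ and on a bound for $|b|$.

**Lemma 5.3.** *Suppose that $b_\varepsilon$ converges uniformly to a bounded continuous field $b$, and that $\sqrt\varepsilon\operatorname{Lip}(b_\varepsilon)\to0$. Then the networks $\Omega_\varepsilon(b_\varepsilon)$ satisfy Assumption 3 with the directions and densities associated with $b$.*

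*Proof.* Put $V_1=(1,b)$ and $V_i=e_i$ for $i\ge2$. The map $\Phi$ is a uniformly bi-Lipschitz bijection of each slab. Uniformly on bounded sets,
$$\Phi\to\mathrm{id},\qquad\partial_i\Phi\to V_i,\qquad\det\nabla\Phi\to1.$$
So the arcs in direction $i$ are $e=\pm\varepsilon(V_i+o(1))$. The junction arcs have length comparable to $\varepsilon$ and form a proportion $O(1/L)$ of all arcs. This proves (a). Degrees are bounded, and nodes at distance $O(\varepsilon)$ are joined by paths of $O(1)$ arcs. In particular, the network is strongly connected when $C_4$ is large.

Let $u^\varepsilon$ be as in (b). Since arcs come with their reverses, $\|Du^\varepsilon\|_{\varepsilon,p}$ is bounded. Define $\bar u^\varepsilon$ on $\Omega'$ as follows. In the slabs, $\bar u^\varepsilon\circ\Phi$ is the multilinear interpolation of $u^\varepsilon\circ\Phi$. Between two slabs, $\bar u^\varepsilon$ is the interpolation, affine in $x_1$, of the two traces.

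At each point, $|\nabla\bar u^\varepsilon|\le C\max|Du^\varepsilon|$, where the maximum is over the arcs within distance $C\varepsilon$. So $\nabla\bar u^\varepsilon$ is bounded in $L^p(\Omega')$. Along a subsequence, $\bar u^\varepsilon$ converges uniformly to some $u\in W^{1,p}(\Omega)$, and the gradients converge weakly. The increment of $u^\varepsilon$ on any arc is $O(\varepsilon^{1-d/p})$, so the convergence is also uniform on the nodes outside $\Omega'$.

On a lattice cube in a slab, the mean of $\partial_i(\bar u^\varepsilon\circ\Phi)$ is the mean of the difference quotients of $u^\varepsilon\circ\Phi$ over the edges in direction $i$. The interfaces and the boundary layer have vanishing volume, so they are negligible by Hölder's inequality. Summing over the arcs in direction $i$, we get
$$\sum|e|^d\varphi\,Du^\varepsilon\to\int_\Omega\varphi\,|V_i|^{d-1}\,V_i\cdot\nabla u .$$
The reversed arcs give the opposite limit. This is (b). ∎

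*Proof of Theorem 3.2.* Take $b$ from Lemma 5.2 and $v=v_b$. For fixed $n$, Lemma 5.3 and Theorem 3.1 apply to the Lipschitz fields $b^{1/n}$ and $\tilde b^{1/n}$. We can therefore choose $\varepsilon_n\to0$ with two properties:

* $\sqrt{\varepsilon_n}\,\big(\operatorname{Lip}b^{1/n}+\operatorname{Lip}\tilde b^{1/n}\big)\to0$;
* for $M=1,\dots,n$, the equilibrium costs on $\Omega_{\varepsilon_n}(b^{1/n})$ and $\Omega_{\varepsilon_n}(\tilde b^{1/n})$ are within $1/n$ of $\mathcal W(b^{1/n},M)$ and $\mathcal W(\tilde b^{1/n},M)$, respectively.

By Lemma 5.3, both sequences are consistent, with the directions and densities of the same field $b$. Lemma 5.2 gives the stated bounds. ∎

## 6. Variants

**The long-term problem.** Section 4 bounds $c^\varepsilon$ uniformly, from above in the $\Gamma$-liminf inequality and from below in the $\Gamma$-limsup inequality. For a continuous cost, the value of the optimal transport problem is continuous in the marginals. So Theorem 3.1 also holds when only weakly-$*$ convergent marginals are prescribed, as in [8, Section 6]. Theorem 3.2 has Dirac marginals, so the threshold is the same.

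**The model energy.** For (1.1), our results give a sharp form of Friedrichs' lemma.

**Corollary 6.1.** *Let $d<p<P<\infty$ and $0<\alpha\le1$. Smooth functions are locally dense in $\{u\in W^{1,p}:v\cdot\nabla u\in L^P\}$, with its natural norm, for every unit vector field $v\in C^{0,\alpha}$, if and only if $\alpha\ge\alpha_*$.*

*Proof.* Let $\alpha\ge\alpha_*$. The functions $\psi_n(u)$ of Subsection 4.3 converge to $u$ in this norm. By Subsection 4.5, their mollifications converge to them locally in this norm.

Let $\alpha<\alpha_*$. Passing to the limit in (5.7) gives $u(x_+)-u(x_-)\le C\|v_b\cdot\nabla u\|_P$ for smooth $u$. The proof of (5.7) shows that the norm may be taken over a fixed compact subset of $\Omega$. The function in (5.6) violates this inequality, so it cannot be approximated. ∎

**The decomposition assumption.** In Proposition 4.1, Assumption 1 cannot be replaced by the requirement that the directions positively span $\mathbb R^d$. Let $P=\infty$. For $\alpha$ slightly larger than $(d-1)/p$, we can choose $\theta\in(0,1)$ with
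$$\alpha<1-\theta<\frac1{p-1}\Big(d-2+\frac1{1+\alpha}\Big).$$
Let $K\subset[0,1]$ be the symmetric Cantor set of dimension $\theta$, with Cantor function $F$. Put
$$t=|x_2|^{1+\alpha}+|(x_3,\dots,x_d)|,\qquad u=\frac1{2t}\int_{x_1-t}^{x_1+t}F.$$
Then $|\partial_tu|\le\partial_1u\le Ct^{\theta-1}\mathbf 1_{\{\operatorname{dist}(x_1,K)\le t\}}$. The upper bound on $1-\theta$ gives $u\in W^{1,p}_{\rm loc}$.

Take the ordinary directions $\pm e_1,\dots,\pm e_d$. As fast directions, take the normalizations of the $C^{0,\alpha}$ fields
$$V_\pm=\big(\operatorname{dist}(x_1,K)^\alpha-t^\alpha-2|x_2|^\alpha\big)e_1\pm e_2 .$$
Since $|\partial_2u|\le2|x_2|^\alpha\partial_1u$, we have $V_\pm\cdot\nabla u\le0$ a.e.

Now let $w\in C^1$ satisfy $V_\pm\cdot\nabla w\le\delta$ near the segment $[0,e_1]$. Adding the two inequalities on this segment gives $\partial_1w\le\delta\operatorname{dist}(x_1,K)^{-\alpha}$. The right-hand side is integrable because $\alpha<1-\theta$. Thus $w(e_1)-w(0)\le C\delta$, whereas $u(e_1)-u(0)=1$. So the approximation fails in the interior, although $\alpha>\alpha_*$.

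## References

[1] J.-B. Baillon and G. Carlier, *From discrete to continuous Wardrop equilibria*, Netw. Heterog. Media 7 (2012), 219–241.

[2] A. Kh. Balci, L. Diening and M. Surnachev, *New examples on Lavrentiev gap using fractals*, Calc. Var. Partial Differential Equations 59 (2020); arXiv:1906.04639.

[3] M. Beckmann, C. B. McGuire and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[4] G. Carlier, C. Jimenez and F. Santambrogio, *Optimal transportation with traffic congestion and Wardrop equilibria*, SIAM J. Control Optim. 47 (2008), 1330–1350.

[5] L. Esposito, F. Leonetti and G. Mingione, *Sharp regularity for functionals with $(p,q)$ growth*, J. Differential Equations 204 (2004), 5–55.

[6] K. O. Friedrichs, *The identity of weak and strong extensions of differential operators*, Trans. Amer. Math. Soc. 55 (1944), 132–151.

[7] P. Hästö and J. Ok, *Optimal approximation results for non-standard growth functionals in the super-dimensional case*, arXiv:2611.15428 (2026).

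[8] R. Hatchi, *Wardrop equilibria: rigorous derivation of continuous limits from general networks models*, arXiv:1506.08960 (2015).

[9] L. I. Hedberg, *On certain convolution inequalities*, Proc. Amer. Math. Soc. 36 (1972), 505–510.

[10] L. I. Hedberg and T. H. Wolff, *Thin sets in nonlinear potential theory*, Ann. Inst. Fourier 33 (1983), 161–187.

[11] J. G. Wardrop, *Some theoretical aspects of road traffic research*, Proc. Inst. Civil Engineers, Part II, 1 (1952), 325–362.

[12] V. V. Zhikov, *On Lavrentiev's phenomenon*, Russian J. Math. Phys. 3 (1995), 249–269.
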